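# On the Sharp Convergence Rates of the Zhao–Fan Updating Rule for the Levenberg–Marquardt Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Fan studied a Levenberg–Marquardt (LM) algorithm for nonlinear equations with the parameter $\mu_k\|F(x_k)\|^\delta$, where the gradient norm governs the update of $\mu_k$ at successful iterations. They obtained quadratic convergence for $\delta=2$ and conjectured it for $\delta\in[1,2)$. We settle this conjecture, assuming that the iterates accumulate at a solution near which the Jacobian is Lipschitz continuous and the local error bound holds. For $1<\delta\le2$ and all admissible algorithmic constants, the iterates converge Q-quadratically with the asymptotic error bound of Newton's method, even if the solution is not isolated. For $\delta=1$ the conjecture is false: no nonterminating run is Q-quadratic, and the rate can be linear. We also find the worst-case behaviour for every other $\delta>0$. Quadratic convergence is guaranteed exactly for $\delta\in(1,2]$, superlinear convergence exactly for $\delta\in(1,3]$, and, if the Jacobians at the iterates are bounded, convergence of the iterates exactly for $\delta\in(0,4]$.

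**Keywords** Levenberg–Marquardt method · Nonlinear equations · Local error bound · Quadratic convergence · Worst-case rate

## 1 Introduction

This paper concerns the nonlinear system
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$. The solution set is denoted by $X^*$, and all norms are Euclidean or spectral.

Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$. Given a parameter $\lambda_k>0$, the Levenberg–Marquardt (LM) method forms the trial step
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k. \tag{1.2}$$
The step is judged by the ratio
$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2},$$
and the iteration is called successful if $r_k\ge p_0$, where $p_0$ is a fixed threshold. A common form of the parameter is
$$\lambda_k=\mu_k\|F_k\|^\delta. \tag{1.3}$$

For $\mu_k\equiv1$, quadratic convergence under the local error bound condition was proved by Yamashita and Fukushima [13] when $\delta=2$, and by Fan and Yuan [10] when $\delta\in[1,2]$. Globally convergent methods with an adaptive $\mu_k$ and a quadratic local rate were given by Fan [9], by Bergou, Diouane and Kungurtsev [6], and by Marumo, Okuno and Takeda [12]. Ahookhosh et al. [2] treated Hölderian error bounds. In the Lipschitzian case, their estimates give the order $\min\{1+\delta,2,4-\delta\}$ for the distance to $X^*$ when $0<\delta<3$. See [11] for a survey. In the local analyses of [2,6,9,10,12,13], the multiplier $\mu_k$ is bounded.

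Zhao and Fan [14,15] increase $\mu_k$ after an unsuccessful iteration, and after a successful one they set
$$\mu_{k+1}=\begin{cases}c_0\mu_k,&\text{if }\mu_k\|g_k\|<p_1,\\ \mu_k,&\text{if }p_1\le\mu_k\|g_k\|\le p_2,\\ \max\{c_1\mu_k,m\},&\text{if }\mu_k\|g_k\|>p_2.\end{cases} \tag{1.4}$$
Similar tests occur in methods based on probabilistic models [3,5]. This rule sends $\mu_k$ to infinity as a solution is approached, so the results above do not apply.

The main theorem of [15] gives quadratic convergence of (1.3)–(1.4) for $\delta=2$. Its proof uses a problem-dependent upper bound on $c_1$ [15, Lemma 3.4], which is $O(\sqrt m)$ for small $m$, and it produces an error constant that grows at least like $1/m$. For $\delta\in(1,2)$, only the order $\delta$ is obtained [15, Remark 3.1]. The authors conjecture that the rate is quadratic for all $\delta\in[1,2)$ [15, Sect. 5]. We know of no later work that decides this question.

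We prove the conjecture for $\delta\in(1,2)$, disprove it for $\delta=1$, and determine the worst-case behaviour for all $\delta>0$. Suppose that an infinite sequence of iterates accumulates at a solution $x^*$, near which the local error bound holds and $J$ is Lipschitz continuous with constant $L$. Let $E_k=\|x_k-x^*\|$, and let $\sigma$ be the smallest positive singular value of $J(x^*)$. The following statements hold for every admissible choice of the algorithmic constants.

| Exponent | Guaranteed behaviour | Sharpness |
|---|---|---|
| $0<\delta<1$ | $E_k=O(k^{-1/(1-\delta)})$ | attained |
| $\delta=1$ | R-linear, never Q-quadratic | can be only linear |
| $1<\delta\le2$ | $\limsup E_{k+1}/E_k^2\le L/(2\sigma)$ | attained |
| $2<\delta\le3$ | $E_{k+1}=O(c_0^{-k/2}E_k^{4-\delta})$ | attained |
| $3<\delta\le4$ | R-linear (with $\{J_k\}$ bounded if $\delta=4$) | can be only linear |
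| $\delta>4$ | none | $\{x_k\}$ can fail to converge |

The third row is the main result. Already for $\delta=2$ it improves [15]: the restriction on $c_1$ disappears, and the error constant is optimal and independent of all algorithmic constants. For $\delta=1$ we also find the sharp threshold on $\sigma$ above which superlinear convergence is guaranteed. The exponent $4-\delta$ is known for bounded multipliers [2]. Here it comes with a geometric factor, which makes the rate superlinear even at $\delta=3$.

Section 2 states the algorithm and proves convergence of the iterates. The rates are derived in Sect. 3, and Sect. 4 shows by examples that they are sharp. Section 5 contains concluding remarks.

## 2 The LM Algorithm and Convergence of the Iterates

We study the algorithm of [15] with a general exponent and zero stopping tolerance.

**Algorithm 2.1**

Step 1. Choose $x_0\in\mathbb R^n$, $\delta>0$, $\mu_0\ge m>0$, $0<p_0<p_1<p_2<1$ and $0<c_1<1<c_0$. Put $k=0$.

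Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (1.2) and (1.3).

Step 3. If $r_k\ge p_0$, put $x_{k+1}=x_k+d_k$ and apply (1.4). If $r_k<p_0$, put $x_{k+1}=x_k$ and $\mu_{k+1}=c_0\mu_k$. Increase $k$ by one and return to Step 2.

With $f_k=\|F_k\|$, every iteration satisfies
$$f_{k+1}\le f_k,\qquad \mu_k\ge m,\qquad c_1\mu_k\le\mu_{k+1}\le c_0\mu_k. \tag{2.1}$$

**Assumption 2.1** The point $x^*$ belongs to $X^*$, and there are $b,c,L>0$ such that, for all $x,y\in N(x^*,b)=\{x:\|x-x^*\|\le b\}$,
$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*),\qquad \|J(x)-J(y)\|\le L\|x-y\|. \tag{2.2}$$

On this ball we then have
$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{2.3}$$
Let $M$ be the maximum of $\|J\|$ on the ball, and let $\bar x_k$ be a point of $X^*$ nearest to $x_k$. Put
$$y_k=x_k-\bar x_k,\qquad e_k=\|y_k\|,\qquad R_k=F_k-J_ky_k,\qquad H_k=J_k^TJ_k+\lambda_kI.$$
If $x_k\in N(x^*,b/2)$, then $\bar x_k\in N(x^*,b)$ and $\|R_k\|\le Le_k^2/2$.

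The singular value decomposition of $J_k$ gives
$$\|\lambda_kH_k^{-1}\|\le1,\qquad \|J_kH_k^{-1}J_k^T\|\le1,\qquad \|H_k^{-1}J_k^T\|=\|J_kH_k^{-1}\|\le\frac1{2\sqrt{\lambda_k}}. \tag{2.4}$$
From (1.2),
$$d_k+y_k=\lambda_kH_k^{-1}y_k-H_k^{-1}J_k^TR_k,\qquad F_k+J_kd_k=\lambda_k(J_kJ_k^T+\lambda_kI)^{-1}F_k. \tag{2.5}$$
The step $d_k$ minimizes $\|F_k+J_kd\|^2+\lambda_k\|d\|^2$. Comparison with $d=-y_k$, as in [13], yields
$$\|F_k+J_kd_k\|^2+\lambda_k\|d_k\|^2\le\|R_k\|^2+\lambda_ke_k^2. \tag{2.6}$$

The first lemma collects estimates of a standard type (cf. [13,15]) in a form valid for every $\lambda_k>0$. Below, $C$ denotes a positive constant that is independent of $k$ and may change from line to line.

**Lemma 2.1** *Under Assumption 2.1, there are $b_1\in(0,b/2]$, $a\in(0,1-1/c_0]$ and $\kappa,\Gamma>0$ such that the following hold whenever $x_k\in N(x^*,b_1)\setminus X^*$.*

*(a) $f_k\le1$, $ce_k\le f_k\le Me_k$ and $\kappa f_k\le\|g_k\|\le Mf_k$.*

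*(b) $\|d_k\|\le C(f_k+f_k^2/\sqrt{\lambda_k})/(1+\lambda_k)$.*

*(c) If iteration $k$ is successful, then $f_{k+1}\le\big(1-a/(1+\lambda_k)\big)f_k$.*

*(d) If $\lambda_k\ge\Gamma f_k^3$, then iteration $k$ is successful.*

*Proof* Take $b_1$ so small that $f_k\le1$ and $Le_k\le c$. Then $g_k^Ty_k=F_k^T(F_k-R_k)\ge f_k^2/2$, so $\|g_k\|\ge f_k^2/(2e_k)\ge cf_k/2$. The other inequalities in (a) are immediate.

By (2.5), (2.4) and $\|I-\lambda_kH_k^{-1}\|\le1$, we have $\|d_k\|\le e_k+Le_k^2/(4\sqrt{\lambda_k})$. Also $\|d_k\|\le Mf_k/\lambda_k$. Using the first bound when $\lambda_k\le1$ and the second when $\lambda_k>1$ gives (b).

Next,
$$Pred_k=g_k^TH_k^{-1}g_k+\lambda_k\|d_k\|^2\ge\frac{\kappa^2f_k^2}{M^2+\lambda_k}. \tag{2.7}$$
At a successful iteration $f_{k+1}^2\le f_k^2-p_0Pred_k$, and (c) follows.

For (d), put $\theta_k=(1+\lambda_k)\|d_k\|^2/f_k$. By (b), $\theta_k\le C(f_k+1/\Gamma)$. For large $\Gamma$ and small $b_1$, we thus have $\|d_k\|^2\le f_k$ and $x_k+d_k\in N(x^*,b)$. By (2.3) and $\|F_k+J_kd_k\|\le f_k$,
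$$|Ared_k-Pred_k|\le Lf_k\|d_k\|^2+\tfrac{L^2}4\|d_k\|^4\le Cf_k\|d_k\|^2.$$
Together with (2.7), this gives $|r_k-1|\le C\theta_k$. The right-hand side is at most $1-p_0$ once $\Gamma$ is large enough and $b_1$ is small enough. □

The next lemma is specific to the rule (1.4).

**Lemma 2.2** *Suppose that $f_k\to0$ and $\|J_k\|\le M'$ for all $k$. Put $D=c_0M'/(c_1p_1)$ and $\omega_k=\max\{1/\mu_k,Df_k\}$. Then*
$$\omega_{k+1}\le\max\{\omega_k/c_0,\ Df_{k+1}\}. \tag{2.8}$$
*In particular, $\omega_k$ is nonincreasing and tends to zero, and $\mu_k\to\infty$.*

*Proof* Either $\mu_{k+1}=c_0\mu_k$, or $\mu_k\|g_k\|\ge p_1$. In the second case,
$$\frac1{\mu_{k+1}}\le\frac1{c_1\mu_k}\le\frac{M'f_k}{c_1p_1}=\frac{Df_k}{c_0}.$$
In both cases $1/\mu_{k+1}\le\omega_k/c_0$, which proves (2.8). Hence $\omega_k$ is nonincreasing. Its limit $\omega$ satisfies $\omega\le\omega/c_0$, so $\omega=0$. □

We now show that one accumulation point captures the whole sequence. The telescoping argument is of the Łojasiewicz type [1]. At $\delta=4$ it relies on the growth of $\mu_k$.

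**Theorem 2.1** *Let $0<\delta\le4$. Suppose that Algorithm 2.1 generates an infinite sequence with an accumulation point $x^*$ satisfying Assumption 2.1. If $\delta=4$, suppose also that $\{J_k\}$ is bounded. Then $x_k\to x^*$, $\mu_k\to\infty$ and $\|x_k-x^*\|=O(\Phi_k)$, where*
$$\Phi_k=f_k^{\min\{1,\,2-\delta/2\}}\quad\text{if }\delta<4,\qquad \Phi_k=\omega_k^{1/2}\quad\text{if }\delta=4.$$

*Proof* By (2.1), $f_k\to0$. Hence $\Phi_k$ is nonincreasing and tends to zero. Let $\beta\in(0,1]$ be the exponent in the definition of $\Phi_k$, and let $x_k\in N(x^*,b_1)$.

Since $f_k^2/\sqrt{\lambda_k}=f_k^{2-\delta/2}/\sqrt{\mu_k}$, Lemma 2.1(b) gives $\|d_k\|\le C\Phi_k/(1+\lambda_k)$. If the iteration is successful, then Lemma 2.1(c) gives
$$\Phi_{k+1}\le\Big(1-\frac a{1+\lambda_k}\Big)^\beta\Phi_k\le\Big(1-\frac{a\beta}{1+\lambda_k}\Big)\Phi_k.$$
For $\delta=4$ we have also used (2.8) and $a\le1-1/c_0$. Therefore
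$$\|x_{k+1}-x_k\|\le C(\Phi_k-\Phi_{k+1}). \tag{2.9}$$
This inequality is trivial at an unsuccessful iteration.

Choose $K$ with $\|x_K-x^*\|+C\Phi_K\le b_1$. By induction and summation of (2.9), all later iterates lie in $N(x^*,b_1)$, and $\sum_{j\ge k}\|x_{j+1}-x_j\|\le C\Phi_k$ for $k\ge K$. Thus $x_k\to x^*$ with the stated bound. The Jacobians are then bounded, and Lemma 2.2 gives $\mu_k\to\infty$. □

**Corollary 2.1** *Let $0<\delta<4$ and let Assumption 2.1 hold. There is a neighbourhood of $x^*$, independent of $\mu_0$, from which Algorithm 2.1 either stops at a solution or converges to a solution at which Assumption 2.1 holds.*

*Proof* If $\|x_0-x^*\|+C\Phi_0\le b_1$, then (2.9) keeps the iterates in $N(x^*,b_1)$. By Lemma 2.1(a), the algorithm can stop only at a solution. If it does not stop, the iterates converge by (2.9).

Suppose that $\inf_kf_k>0$. By Lemma 2.1(a) and (d), $\mu_k$ is not increased once it exceeds a fixed level. Hence $\mu_k$ and $\lambda_k$ are bounded, and infinitely many iterations are successful. Lemma 2.1(c) then gives $f_k\to0$, a contradiction. So the limit is a solution, and (2.2) holds on the ball of radius $b/2$ about it. □

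## 3 Local Convergence

Throughout this section the hypotheses of Theorem 2.1 are in force and $k$ is sufficiently large. We write $E_k=\|x_k-x^*\|$, $J_*=J(x^*)$ and $\bar J_k=J(\bar x_k)$. The notation $s_k\asymp t_k$ means that $s_k=O(t_k)$ and $t_k=O(s_k)$, with constants that may depend on the run.

By Lemma 2.1(a), $\|J_k\|\ge\kappa$, so $J_*\ne0$. Its smallest positive singular value is $\sigma=1/\|J_*^+\|$, where $J_*^+$ is the Moore–Penrose inverse. By Theorem 2.1,
$$E_k\asymp e_k\asymp f_k\qquad\text{if }\delta\le2. \tag{3.1}$$

### 3.1 Some Properties

Behling and Iusem [4] showed that, under the error bound, $X^*$ is locally a manifold on which $J$ has constant rank. We include a short proof of the form needed here.

**Lemma 3.1** *We have $y_k=\bar J_k^T\pi_k$ with $\|\pi_k\|=O(e_k)$, and $y_k=J_*^+F_k+o(e_k)$.*

*Proof* Let $\ell=\operatorname{rank}J_*$, and let the columns of $U$ be an orthonormal basis of the range of $J_*$. Near $x^*$, the set $\mathcal M=\{x:U^TF(x)=0\}$ is a $C^1$ manifold of dimension $n-\ell$, and it contains $X^*$.

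Let $x\in\mathcal M$ be close to $x^*$, and let $\bar x$ be a nearest solution. Then
$$F(x)=(I-UU^T)\big(F(x)-F(\bar x)-J_*(x-\bar x)\big).$$
By (2.2), $c\|x-\bar x\|\le2L\|x-x^*\|\,\|x-\bar x\|$, which forces $x=\bar x$. Thus $X^*=\mathcal M$ near $x^*$.

The tangent space of $\mathcal M$ at $\bar x_k$ therefore lies in $\ker\bar J_k$. Since $\operatorname{rank}\bar J_k\ge\ell$, the two spaces coincide and $\operatorname{rank}\bar J_k=\ell$. It follows that $\bar J_k^+\to J_*^+$.

As $\bar x_k$ is a nearest point, $y_k$ is orthogonal to the tangent space, so $y_k=\bar J_k^+\bar J_ky_k$. The first assertion follows with $\pi_k=(\bar J_k^+)^Ty_k$. The second follows from $\bar J_ky_k=F_k+O(e_k^2)$. □

The next bound needs no condition on $c_1$. The reason is that $\mu_kf_k$, unlike $\mu_k\|g_k\|$, cannot increase unless $\mu_k$ does.

**Lemma 3.2** *If $\delta\le3$, then all sufficiently late iterations are successful, and $\mu_kf_k\le Z$ for some constant $Z$.*

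*Proof* We have $\lambda_k/f_k^3\ge\mu_k\to\infty$, so Lemma 2.1(d) gives the first assertion.

If $\mu_kf_k\ge p_1/\kappa$, then $\mu_k\|g_k\|\ge p_1$, and hence $\mu_{k+1}f_{k+1}\le\mu_kf_k$. Otherwise $\mu_{k+1}f_{k+1}\le c_0p_1/\kappa$. □

**Lemma 3.3** *Let $\delta\le3$, $h_k=d_k+y_k$ and $\eta_k=\sqrt{\lambda_k}+e_k/\sqrt{\lambda_k}$. Then $\|h_k\|=O(\eta_ke_k)$ and*
$$F_{k+1}=-J_kH_k^{-1}J_k^TR_k+O\big(\lambda_ke_k+(\eta_k+\eta_k^2)e_k^2\big). \tag{3.2}$$
*In particular,*
$$f_{k+1}/f_k=O\big(f_k+\lambda_k+f_k^3/\lambda_k\big). \tag{3.3}$$

*Proof* By Lemma 3.1, $y_k=J_k^T\pi_k+\xi_k$ with $\|\xi_k\|=O(e_k^2)$. Hence (2.5) becomes
$$h_k=\lambda_kH_k^{-1}J_k^T\pi_k+\lambda_kH_k^{-1}\xi_k-H_k^{-1}J_k^TR_k.$$
By (2.4) and $\eta_k\ge2\sqrt{e_k}\ge e_k$, we get $\|h_k\|=O(\eta_ke_k)$. Multiplying by $J_k$ and using (2.4) again,
$$J_kh_k=-J_kH_k^{-1}J_k^TR_k+O\big(\lambda_ke_k+\sqrt{\lambda_k}\,e_k^2\big).$$
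Since $x_{k+1}=\bar x_k+h_k$, (2.2) and (2.3) give
$$F_{k+1}=\bar J_kh_k+O(\|h_k\|^2)=J_kh_k+O(e_k\|h_k\|+\|h_k\|^2).$$
This proves (3.2). Estimate (3.3) follows from $\eta_k\le1+\eta_k^2$, $\eta_k^2\le2\lambda_k+2e_k^2/\lambda_k$ and $e_k\asymp f_k$. □

The bound $\mu_k=O(1/f_k)$ leads only to the order $\delta$. It is, however, far from the true growth of $\mu_k$.

**Lemma 3.4** *Let $\delta\le3$ and suppose that $\lambda_k\to0$, which is always the case if $\delta>1$. Then*
$$f_{k+1}/f_k\to0,\qquad \mu_k\asymp c_0^k,\qquad \mu_kf_k^\epsilon\to0\quad\text{for every }\epsilon>0.$$

*Proof* For $\delta>1$, Lemma 3.2 gives $\lambda_k\le Zf_k^{\delta-1}\to0$.

Since $f_k^3/\lambda_k\le1/\mu_k\to0$, (3.3) yields $f_{k+1}/f_k\to0$. Consequently
$$\frac{\mu_{k+1}f_{k+1}^\epsilon}{\mu_kf_k^\epsilon}\le c_0\Big(\frac{f_{k+1}}{f_k}\Big)^\epsilon\to0,$$
so $\mu_kf_k^\epsilon\to0$. Taking $\epsilon=1$ gives $\mu_k\|g_k\|\to0$. Thus $\mu_{k+1}=c_0\mu_k$ for all large $k$. □

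### 3.2 Quadratic Convergence

We can now prove the main theorem.

**Theorem 3.1** *Let $1<\delta\le2$. Suppose that Algorithm 2.1 generates an infinite sequence with an accumulation point $x^*$ satisfying Assumption 2.1. Then $x_k\to x^*$, $\|x_k-x^*\|/\mathrm{dist}(x_k,X^*)\to1$, and*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^2}\le\frac L{2\sigma}. \tag{3.4}$$
*If, in addition, $F$ is twice differentiable at $x^*$, then*
$$x_{k+1}-x^*=\tfrac12J_*^+F''(x^*)[x_k-x^*,x_k-x^*]+o(\|x_k-x^*\|^2). \tag{3.5}$$

*Proof* Convergence follows from Theorem 2.1. By Lemma 3.4 and (3.1),
$$\lambda_k/e_k=O(\mu_kf_k^{\delta-1})\to0,\qquad e_k^2/\lambda_k=O(f_k^{2-\delta}/\mu_k)\to0.$$
Hence $\eta_k\to0$, and Lemma 3.3 gives
$$\|h_k\|=o(e_k),\qquad F_{k+1}=-J_kH_k^{-1}J_k^TR_k+o(e_k^2). \tag{3.6}$$
In particular, $E_{k+1}=O(f_{k+1})=O(e_k^2)$. It follows that
$$x_k-x^*=y_k-h_k+(x_{k+1}-x^*)=y_k+o(e_k), \tag{3.7}$$
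which proves $E_k/e_k\to1$. Applying (3.7) and Lemma 3.1 at the index $k+1$, we obtain
$$x_{k+1}-x^*=J_*^+F_{k+1}+o(e_k^2). \tag{3.8}$$

By (2.4),
$$J_k^T(I-J_kH_k^{-1}J_k^T)=\lambda_kH_k^{-1}J_k^T\to0.$$
Since $J_k\to J_*$ and $J_*^+=(J_*^TJ_*)^+J_*^T$, this implies $J_*^+J_kH_k^{-1}J_k^T\to J_*^+$. Combining this with (3.6) and (3.8) yields
$$x_{k+1}-x^*=-J_*^+R_k+o(e_k^2).$$
Now (3.4) follows from $\|R_k\|\le Le_k^2/2$ and $e_k\le E_k$.

Finally, suppose that $J$ is differentiable at $x^*$. The segment from $\bar x_k$ to $x_k$ lies within distance $O(e_k)$ of $x^*$, so
$$-R_k=\int_0^1\big(J_k-J(x_k-ty_k)\big)y_k\,dt=\tfrac12F''(x^*)[y_k,y_k]+o(e_k^2).$$
Together with (3.7), this gives (3.5). □

For a nonsingular $J_*$, (3.4) and (3.5) are the classical error formulas of Newton's method. Here they hold for a singular Jacobian and a nonisolated solution, and none of $\delta,m,\mu_0,c_0,c_1,p_0,p_1,p_2$ appears in them.

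### 3.3 The Remaining Exponents

Part (a) of the next theorem disproves the conjecture of [15] at $\delta=1$ for every nonterminating run.

**Theorem 3.2** *Let $0<\delta\le1$. Under the hypotheses of Theorem 2.1, the following hold.*

*(a) $E_{k+1}/E_k^2\to\infty$.*

*(b) Either $E_{k+1}/E_k\to0$ and $E_{k+1}\asymp c_0^kE_k^{1+\delta}$, or $\liminf E_{k+1}/E_k>0$.*

*(c) If $\delta<1$, then $E_k=O(k^{-1/(1-\delta)})$. If $\delta=1$, then $E_k\to0$ at least R-linearly.*

*(d) If $\delta=1$ and $\sigma^3>(c_0-1)p_1$, then the first alternative in (b) holds.*

*Proof* By (3.1), we may work with $f_k$ in place of $E_k$. We have $\lambda_k\ge\mu_kf_k$, so $f_k=o(\min\{1,\lambda_k\})$, and Lemma 2.1(b) gives $\|d_k\|=O(f_k)$. By (2.3) and (2.5),
$$F_{k+1}=\lambda_k(J_kJ_k^T+\lambda_kI)^{-1}F_k+O(f_k^2). \tag{3.9}$$
The first term on the right has norm at least $\lambda_kf_k/(M^2+\lambda_k)$. With (3.3) and (2.1), this shows that
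$$f_{k+1}/f_k\asymp\min\{1,\lambda_k\}. \tag{3.10}$$

(a) By (3.10), $f_{k+1}/f_k^2\ge C^{-1}\min\{1/f_k,\mu_k\}\to\infty$.

(b) By (2.1) and (3.10), $\lambda_{k+1}\le c_0(f_{k+1}/f_k)^\delta\lambda_k\le C\lambda_k^{1+\delta}$. Hence either $\lambda_k\to0$ or $\liminf\lambda_k>0$. In the first case, Lemma 3.4 and (3.10) give the first alternative. In the second case, (3.10) gives the second.

(c) Lemmas 3.2 and 2.1(c) give $f_{k+1}\le(1-a'f_k^{1-\delta})f_k$ with $a'=a/(1+Z)$. This settles $\delta=1$. For $\delta<1$, it implies $f_{k+1}^{\delta-1}\ge f_k^{\delta-1}+(1-\delta)a'$, and we sum over $k$.

(d) Suppose that $\liminf\lambda_k>0$. Since $\lambda_k=\mu_kf_k\le Z$, the parameters stay in a compact subset of $(0,\infty)$. Moreover $F_k=J_*y_k+o(f_k)$, so $F_k$ lies within $o(f_k)$ of the range of $J_*$. Using (3.9) and $J_k\to J_*$, we get
$$\frac{f_{k+1}}{f_k}\le\frac{\lambda_k}{\lambda_k+\sigma^2}+o(1),\qquad \|g_k\|\ge(\sigma-o(1))f_k.$$
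If $\mu_{k+1}>\mu_k$, then $\mu_k\|g_k\|<p_1$, and so $\lambda_k\le p_1/\sigma+o(1)$. Treating this case and the case $\mu_{k+1}\le\mu_k$ separately gives
$$\limsup_{k\to\infty}\frac{\lambda_{k+1}}{\lambda_k}\le\max\Big\{\frac{c_0p_1}{p_1+\sigma^3},\ \frac Z{Z+\sigma^2}\Big\}<1.$$
Thus $\lambda_k\to0$, a contradiction. □

*Remark 3.1* For $\delta=1$, the first alternative is still R-quadratic. Indeed, if $E_{k+1}\le Cc_0^kE_k^2$, then $u_k=Cc_0^{k+1}E_k$ tends to zero and satisfies $u_{k+1}\le u_k^2$. Example 4.2 shows that even this weaker form of the conjecture fails when $\sigma$ is below the threshold in (d).

**Theorem 3.3** *Under the hypotheses of Theorem 2.1, the following hold.*

*(a) If $2<\delta\le3$, then $E_{k+1}=O(c_0^{-k/2}E_k^{4-\delta})$. In particular, the convergence is Q-superlinear.*

*(b) If $3<\delta\le4$, then $E_k\to0$ at least R-linearly.*

*Proof* (a) Put $s_k=f_k^{2-\delta/2}/\sqrt{\mu_k}$. By Lemma 3.4, $\lambda_k=o(f_k^2)$, $f_k=o(s_k)$ and $s_{k+1}/s_k\to0$. Lemma 2.1(b) gives $\|d_k\|=O(s_k)$, and summation gives $E_k=O(s_k)$.

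By (2.3) and (2.6),
$$f_{k+1}=O(e_k^2+\|d_k\|^2)=O\big((E_k+E_{k+1})^2\big).$$
Since $\mu_k\asymp c_0^k$, it follows that
$$E_{k+1}=O(s_{k+1})=O\big(c_0^{-k/2}(E_k+E_{k+1})^{4-\delta}\big).$$
As $4-\delta\ge1$, this first implies $E_{k+1}=o(E_k)$, and then the assertion.

(b) Fix $K$ such that, for $k\ge K$, we have $x_k\in N(x^*,b_1)$, $\Gamma f_k^3\le1$ and $\kappa f_k^{1-\delta}\ge p_1$. If $\lambda_k\ge1$, then iteration $k$ is successful and $\mu_k\|g_k\|\ge\kappa\lambda_kf_k^{1-\delta}\ge p_1$. Hence $\lambda_{k+1}\le\max\{\lambda_k,c_0\}$ for all $k\ge K$, and $\lambda_k$ is bounded.

Let $S_k$ and $U_k$ count the successful and unsuccessful iterations among $K,\dots,k-1$. By Lemma 2.1(c), $S_k=O(\log(1/f_k))$. If $U_k\ge1$ and $j$ is the last unsuccessful index in this range, then (2.1) and Lemma 2.1(d) give
$$mc_0^{U_k-1}c_1^{S_k}\le\mu_j<\Gamma f_j^{3-\delta}\le\Gamma f_k^{3-\delta}.$$
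So $U_k=O(\log(1/f_k))$ as well. Since $S_k+U_k=k-K$, $f_k$ tends to zero R-linearly. The same is true of $\Phi_k$, by (2.8) when $\delta=4$. Theorem 2.1 completes the argument. □

## 4 Sharpness Results

In this section, the constants $m,\mu_0,c_0,c_1,p_0,p_1,p_2$ are arbitrary and fixed. All examples are analysed in exact arithmetic.

### 4.1 Scalar Equations

*Example 4.1* Let $1<\delta\le2$ and $F(x)=\sigma x+Lx^2/2$, and take a small $x_0>0$. From a point $x>0$, the LM step is shorter than the Newton step, which leads to $Lx^2/(2(\sigma+Lx))>0$. So all iterates are positive, and they converge to $0$ by Corollary 2.1. By (3.5), $x_{k+1}/x_k^2\to L/(2\sigma)$. Thus (3.4) is attained.

*Example 4.2* Let $0<\delta\le1$ and $F(x)=\sigma x$. Then $r_k=1$. With $t_k=\mu_k\|g_k\|=\sigma\mu_kf_k$, we have
$$\frac{f_k}{f_{k+1}}=1+\frac{\sigma^2}{\lambda_k}=1+\frac{\sigma^3f_k^{1-\delta}}{t_k}. \tag{4.1}$$
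Since $t_{k+1}\le\max\{t_k,c_0p_1\}$, the sequence $t_k$ is bounded, and (4.1) shows that $x_k\to0$.

(i) Let $\delta=1$, $\sigma^3<(c_0-1)p_1$ and $x_0=\sigma/((c_0-1)\mu_0)$. By induction,
$$t_k=\frac{\sigma^3}{c_0-1}<p_1,\qquad \mu_k=c_0^k\mu_0,\qquad x_k=c_0^{-k}x_0.$$
The convergence is linear, so the threshold in Theorem 3.2(d) cannot be lowered.

(ii) Put $\tau=c_1p_1/c_0$, and suppose that
$$\sigma\mu_0f_0\ge\tau,\qquad \sigma^3f_0^{1-\delta}\le(c_0-1)\tau.$$
For every sufficiently small $\sigma$, these conditions hold on a nondegenerate interval of starting points.

We claim that $t_k\ge\tau$ for all $k$. If $t_k\ge\tau$, then (4.1) gives $f_{k+1}\ge f_k/c_0$. Hence $t_{k+1}\ge t_k$ when $t_k<p_1$, and $t_{k+1}\ge c_1p_1/c_0=\tau$ otherwise. This proves the claim.

For $\delta=1$, we obtain $f_{k+1}/f_k\ge\tau/(\tau+\sigma^3)$, which is arbitrarily close to one for small $\sigma$. For $\delta<1$, (4.1) gives $f_{k+1}^{\delta-1}\le f_k^{\delta-1}+\sigma^3/\tau$. With Theorem 3.2(c), this yields $E_k\asymp k^{-1/(1-\delta)}$.

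### 4.2 Systems with Prescribed Iterates

For $\delta>2$, we choose the iterates first and then fit a function to them. Interpolation of this kind is a familiar source of worst-case examples [7,8]. Put
$$\theta=\min\{1/2,\ 1/c_0,\ \sqrt{1-p_0}\},\qquad \nu=(2^{2+\delta/2}\mu_0)^{-1/2}.$$

**Lemma 4.1** *Let $G:\mathbb R^2\to\mathbb R$ be smooth, with $\|\nabla G\|\le3$ on the unit disc. Let $\|x_k\|\le1/2$, and put $w_k=G(x_k)$ and $d_k=x_{k+1}-x_k$. Suppose that $w_0\le1$, $5\mu_0w_0<p_1$ and, for all $k\ge0$,*
$$w_k+\nabla G(x_k)^Td_k=0,\qquad 0<w_{k+1}\le\theta w_k,\qquad \|d_k\|\le\nu c_0^{-k/2}w_k^{2-\delta/2}. \tag{4.2}$$
*Then there is a function $\psi$ with Lipschitz continuous gradient, vanishing on $\{G=0\}$, such that Algorithm 2.1 applied to $F=(G,\psi)$ from $x_0$ generates $\{x_k\}$.*

*Proof* Put $\mu_k=c_0^k\mu_0$ and $\lambda_k=\mu_k(w_k^2+w_k^4)^{\delta/2}$. By (4.2), $4\lambda_k\|d_k\|^2\le w_k^4$ and $w_k\le3\|d_k\|$. So the equation
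$$\gamma\|d_k\|^2+\lambda_k/\gamma=w_k^2$$
has a positive root $\gamma_k$ with $\gamma_k\|d_k\|\le\sqrt{\lambda_k}\le3w_k/2$.

Let $\chi$ be smooth, equal to one near the origin and supported in the open unit disc. Define
$$\psi(x)=\sum_{k\ge0}\chi\Big(\frac{12(x-x_k)}{w_k}\Big)\big(w_k^2-\gamma_kd_k^T(x-x_k)\big).$$
On the support of the $k$-th term, $|G-w_k|\le w_k/4$. Hence the supports are disjoint and do not meet $\{G=0\}$. The $k$-th term is $O(w_k^2)$, its gradient is $O(w_k)$, and its Hessian is $O(1)$, uniformly in $k$. The series therefore converges in $C^1$, and $\nabla\psi$ is Lipschitz continuous.

We have $F(x_k)=(w_k,w_k^2)$ and $\nabla\psi(x_k)=-\gamma_kd_k$. Thus $F_k+J_kd_k=(0,\lambda_k/\gamma_k)$ and $J_k^T(F_k+J_kd_k)=-\lambda_kd_k$. This says that $d_k$ is the LM step for the parameter $\lambda_k=\mu_kf_k^\delta$. In particular $g_k\neq0$.

Since $Pred_k\le f_k^2$, we have $r_k\ge1-f_{k+1}^2/f_k^2\ge1-\theta^2\ge p_0$. Finally, $\mu_k\|g_k\|\le5\mu_kw_k\le5\mu_0w_0<p_1$. So the step is accepted and $\mu_k$ is multiplied by $c_0$, as required. □

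**Theorem 4.1** *For each $\delta>2$, there are a map $F:\mathbb R^2\to\mathbb R^2$ and a bounded infinite run of Algorithm 2.1, all of whose accumulation points satisfy Assumption 2.1, with the following property.*

*(a) If $2<\delta\le3$, then $x_k\to x^*$ and $E_{k+1}\asymp c_0^{-k/2}E_k^{4-\delta}$.*

*(b) If $3<\delta\le4$, then $x_k\to x^*$ and $E_k\asymp\epsilon^k$ for some $\epsilon\in(0,1)$.*

*(c) If $\delta>4$, then $\{x_k\}$ does not converge.*

*Proof* We apply Lemma 4.1 with $x=(u,v)$. In each case, $X^*=\{G=0\}$ and $\partial G/\partial u=1$ at the accumulation points. So Assumption 2.1 holds there.

For (a) and (b), take $G=u+v^2$. Let $v_{-1},v_0,v_1,\dots$ be positive, with $v_{-1}$ small and
$$v_{k-1}^2\le v_k\le\theta v_{k-1}/2,\qquad 3v_k\le\nu c_0^{-k/2}(v_{k-1}/2)^{4-\delta}\qquad(k\ge0). \tag{4.3}$$
Set $w_k=(v_{k-1}-v_k)^2$ and $x_k=(w_k-v_k^2,\,v_k)$. Then $G(x_k)=w_k$ and
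$$w_k+\nabla G(x_k)^Td_k=w_{k+1}-(v_{k+1}-v_k)^2=0.$$
Moreover, $v_{k-1}^2/4\le w_k\le v_{k-1}^2\le v_k$ and $\|d_k\|\le w_k+2v_k\le3v_k$. Hence (4.3) implies (4.2). The limit is $x^*=0$, and $E_k\asymp v_k$.

For (a), take $v_k=\epsilon c_0^{-k/2}v_{k-1}^{4-\delta}$, where
$$\epsilon=\min\{\theta/2,\ \nu/12,\ c_0^{-1/(2\delta-4)}\},\qquad v_{-1}^{\delta-2}\le\epsilon.$$
Then $v_k\le\epsilon v_{k-1}$, so $v_{k-1}^{\delta-2}\le\epsilon c_0^{-k/2}$, and (4.3) follows.

For (b), take $v_k=\epsilon v_{k-1}$, where
$$\epsilon=\min\{\theta/2,\ \nu/6,\ c_0^{-1/(2\delta-6)}\},\qquad v_{-1}\le\epsilon.$$
Then $v_{k-1}^{\delta-3}\le c_0^{-k/2}$, and (4.3) follows again.

For (c), take $G=u+u^2$, $u_{k+1}=u_k^2/(1+2u_k)$ and $v_k=(-1)^k/4$, with $u_0>0$ small. The first condition in (4.2) holds because $u_k$ is the Newton sequence for $G$. Also $0<w_{k+1}\le w_k^2$ and $\|d_k\|\le1$. Since $2-\delta/2<0$, the other two conditions hold for all $k$ if $u_0$ is small enough. The sequence accumulates at both $(0,1/4)$ and $(0,-1/4)$. □

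### 4.3 A Polynomial System

The maps in Theorem 4.1 have limited smoothness and are fitted to a single run. For $2<\delta<3$, neither feature is needed to destroy quadratic convergence. For $x=(u,v,z)\in\mathbb R^3$, let
$$w=u+z^2,\qquad s=v+w^2,\qquad F(x)=(w,\ s,\ zs+w^2). \tag{4.4}$$
The solution set is the parabola $w=s=0$, and $\mathrm{dist}(x,X^*)\le|w|+|s|+w^2$. So Assumption 2.1 holds at every solution.

**Theorem 4.2** *For each $\delta\in(2,3)$, there are $q\in(1,2)$ and an open set of starting points, with the origin in its closure, from which Algorithm 2.1 applied to (4.4) converges to a solution with $E_k\ge\exp(-Cq^k)$. In particular, the convergence is not even R-quadratic.*

*Proof* Since $(\delta-1)(4-\delta)>2$, we can fix $\alpha_0$ with
$$1<\alpha_0<\delta-\frac2{4-\delta}\le\frac\delta2.$$
Fix $q_0\in(1,4-\delta)$, $q\in(4-2\alpha_0,2)$ and $N$ with $q_0^N\ge c_0$. Let $L$ be a Lipschitz constant of $J$ on $N(0,3)$, and put $C_0=2L+1$. Consider the pairs $(x,\mu)$ with
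$$0<w<\bar w,\qquad w^{\delta-\alpha_0}<s<w^{\alpha_0},\qquad |z|+\sqrt w<\frac1{2C_0},\qquad m\le\mu<\log^N(1/w). \tag{4.5}$$
We show that this region is invariant if $\bar w$ is small. All asymptotic estimates below are uniform on (4.5) as $w\to0$.

We have $\lambda=w^{\delta+o(1)}$ and $\mathrm{dist}(x,X^*)\le2w$. Let $d=(d_u,d_v,d_z)$ be the LM step, and let $\rho=F+Jd$. By (2.6),
$$\|\rho\|\le C_0w^2,\qquad \|d\|\le w^{2-\delta/2+o(1)}=o(\sqrt w).$$
Direct computation gives
$$\rho_1=w+d_u+2zd_z,\qquad \rho_2=s+d_v+2w(\rho_1-w),\qquad \rho_3=sd_z+z\rho_2+2w\rho_1-w^2.$$
The equation $J^T\rho=-\lambda d$ is equivalent to
$$\rho_1+2w(\rho_2+z\rho_3+\rho_3)=-\lambda d_u,\qquad \rho_2+z\rho_3=-\lambda d_v,\qquad s\rho_3=-\lambda(d_z-2zd_u).$$
The first two of these give $\rho_1=o(w^2)$ and $\rho_2=-z\rho_3+o(w^2)$. Therefore
$$(1+z^2)\rho_3=sd_z-w^2+o(w^2),\qquad d_u=-2zd_z+O(w).$$
We substitute these into the third equation. Since $\lambda w=o(sw^2)$ by (4.5), we obtain
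$$d_z=\frac{(1+o(1))\,sw^2}{s^2+(1+z^2)(1+4z^2)\lambda}.$$
In particular $d\neq0$, so the algorithm does not stop. Writing $s=w^\alpha$, we have $d_z=w^{\gamma+o(1)}$, where
$$\gamma=2-\delta/2+|\alpha-\delta/2|\in[2-\delta/2,\ 2-\alpha_0]\subset(1/2,1).$$

The values of $w$ and $s$ at the trial point are
$$w^+=\rho_1+d_z^2=w^{2\gamma+o(1)},$$
$$s^+=w^2+\rho_2-2w\rho_1+(w^+)^2=w^2-z\rho_3+o(w^2).$$
Since $|z\rho_3|\le w^2/2$, we have $s^+\asymp w^2$, and so $s^+=(w^+)^{1/\gamma+o(1)}$. The choice of $\alpha_0$ ensures that
$$\frac1\gamma\in\Big[\frac1{2-\alpha_0},\ \frac2{4-\delta}\Big]\subset(\alpha_0,\ \delta-\alpha_0).$$
Furthermore, $w^q\le w^+\le w^{q_0}$ and $|d_z|+\sqrt{w^+}=o(\sqrt w)$. The step is accepted, because $\|F(x+d)\|=o(\|F(x)\|)$ and $Pred\le\|F(x)\|^2$. Finally,
$$\mu^+\le c_0\mu<q_0^N\log^N(1/w)\le\log^N(1/w^+).$$
Thus (4.5) is invariant.

For the given $\mu_0$, the points $x_0$ such that $(x_0,\mu_0)$ satisfies (4.5) form an open set with the origin in its closure. From such a point, $w_0^{q^k}\le w_k\le w_0^{q_0^k}$ and $\sum_k\|d_k\|<\infty$. Hence the iterates converge to a solution, and $E_k\ge w_k/C$ gives the stated bound. □

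*Remark 4.1* This proof uses the updating rule only through $m\le\mu_{k+1}\le c_0\mu_k$. It therefore applies also to the choice $\lambda_k=\|F_k\|^\delta$ of [10].

## 5 Conclusion and Discussion

Under the local error bound condition and local Lipschitz continuity of the Jacobian, the Zhao–Fan rule guarantees Q-quadratic convergence exactly when $1<\delta\le2$. In this range it needs no restriction on the algorithmic constants, and it has the asymptotic error bound of Newton's method. The conjecture of [15] is thus true on $(1,2)$ and false at $\delta=1$.

One mechanism explains both endpoints. Once the convergence is superlinear, the rule multiplies $\mu_k$ by $c_0$ at every step. At $\delta=1$, this factor enters the error recursion and destroys the Q-quadratic rate. At $\delta=2$, it suppresses the drift along the solution set and removes the dependence of the error constant on $m$.

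Two finer questions remain open. We have not decided whether superlinear convergence is guaranteed for $\delta=1$ in the borderline case $\sigma^3=(c_0-1)p_1$. Also, for $\delta>2$ the examples attaining our upper bounds have only Lipschitz continuous Jacobians. Theorem 4.2 shows that the worst-case order for analytic systems is below two when $2<\delta<3$, but it does not determine that order.
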